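# SPEED-OPTIMAL INDUCTION AND THE JOHNSON–CARNAP CONTINUUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reichenbach tried to vindicate a particular rule of induction by its success in the long run. Nielsen and Wofsey showed that, for two outcomes, speed-optimal convergence constrains the short run, but only to the extent of dynamic coherence. We show that with three or more outcomes considerations of speed can fix the form of the rule. Call a method universally speed-optimal if it cannot be made faster under any continuous, strictly proper scoring rule. For two outcomes this is exactly Juhl's criterion. For any finite number $k\ge3$ of outcomes, we prove that a prior on strictly positive chances yields a convergent, universally speed-optimal Bayesian method if and only if it is a Dirichlet prior. Among these methods, therefore, speed singles out the Johnson–Carnap continuum. No sufficientness postulate and no smoothness of the prior is assumed, and the conclusion holds even if only late improvements in speed are counted.

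**Keywords.** Dirichlet priors; induction; Johnson–Carnap continuum; limiting relative frequencies; proper scoring rules; Reichenbach; speed-optimality

## 1. Introduction

Reichenbach and Carnap recommended nearly the same rule of induction for very different reasons. Reichenbach's *straight rule* takes the observed relative frequency of an outcome as its estimate of the limiting relative frequency. The rules of the Johnson–Carnap continuum do likewise, after adding a fixed initial weight to each outcome's count.[^1]

Reichenbach's reason was that his rule finds the limit whenever there is one. This appeals only to the aim of inquiry, but it supports countless other rules equally well. Johnson and Carnap obtained a definite formula, but they obtained it from postulates about what is relevant to what. Besides exchangeability, they needed the *sufficientness postulate*: the probability of an outcome may depend on how often it has occurred and on the number of trials, but not on how the remaining trials were divided among the other outcomes. The postulate forbids reasoning by analogy, and it is not obvious why someone who wants only to reach the truth should accept it.

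Juhl (1994) proposed to strengthen Reichenbach's argument by demanding that convergence be *speed-optimal*. No rival method should sometimes converge sooner and never converge later. Nielsen and Wofsey (2022) determined what this demand implies for binary data. A finite set of conjectures can be continued speed-optimally just in case it is dynamically coherent. That is a real constraint, but it is very far from a formula. Every convergent Bayesian method satisfies it, for example.

Can speed tell in favor of the rules that Reichenbach and Carnap actually recommended? We show that it can, once there are at least three outcomes. We measure the error of a conjecture by the long-run cost of acting on it, as given by a continuous, strictly proper scoring rule. We call a method *universally speed-optimal* if it is speed-optimal for every such rule. With two outcomes this adds nothing to Juhl's criterion. With three or more, it does the work of the sufficientness postulate. Consider a Bayesian who regards the trials as independent given unknown, strictly positive chances. Our main theorem says that her method is convergent and universally speed-optimal if and only if it belongs to the Johnson–Carnap continuum. If her method is convergent and lies outside the continuum, then under some scoring rule there is a rival that is never slower and is faster with positive probability by her own lights.[^2]

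Section 2 sets out the framework. Section 3 introduces universal speed-optimality and relates it to Juhl's criterion. Section 4 derives a new short-run constraint and states the main theorem. Section 5 compares the theorem with earlier characterizations and examines its assumptions, and section 6 sums up. The Appendix contains the proofs.

[^1]: Reichenbach (1949); Johnson (1932); Carnap (1952). See Salmon (1966) on the first program and Zabell (1982) on the second.

[^2]: Comparisons of convergence time in every world have a long history in formal learning theory (Gold, 1967; Kelly, 1996; Schulte, 1999). In statistics, Hjort and Fenstad (1992) compare estimators by the limiting distribution, as $\epsilon\to0$, of the last time that the error exceeds $\epsilon$. We know of no derivation of the continuum in either literature.

## 2. Mathematical Preliminaries

Fix outcomes $1,\dots,k$, where $k\ge2$. The letters $a,b,c$ range over outcomes. Let $\mathcal S$ be the set of finite strings of outcomes, including the empty string. We write $|s|$ for the length of $s$, $sa$ for $s$ followed by $a$, and $\sigma^m$ for the first $m$ terms of an infinite sequence $\sigma$. The *count vector* $n=n(s)\in\mathbb N^k$ records how often each outcome occurs in $s$. Put $|n|=\sum_an_a$ and, for $n\ne0$, $\bar n=n/|n|$.

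Let $\Delta\subseteq\mathbb R^k$ be the simplex of probability vectors, with vertices $e_1,\dots,e_k$. Let $\Delta^\circ$ consist of those vectors whose coordinates are all positive. The Euclidean norm is $\|\cdot\|$, and $[x,y]$ is the segment from $x$ to $y$. Let $\mathcal C_{\rm conv}$ be the set of sequences $\sigma$ whose vector of relative frequencies has a limit $\ell(\sigma)\in\Delta$.

An *inductive method* is any function $\phi:\mathcal S\to\Delta$. It is *convergent* if $\phi(\sigma^m)\to\ell(\sigma)$ for all $\sigma\in\mathcal C_{\rm conv}$.

By a *prior* we mean a Borel probability measure $\mu$ on $\Delta^\circ$. It need not have a density. Let $P_\mu$ be the law of a sequence obtained by drawing chances $\theta$ from $\mu$ and then performing independent trials. Writing $\theta^n=\prod_a\theta_a^{n_a}$, the *Bayesian method* with prior $\mu$ is

$$\phi^\mu(s)=\frac{\int\theta\,\theta^{n(s)}\,d\mu}{\int\theta^{n(s)}\,d\mu}.$$

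This is both the posterior expectation of the limiting frequencies and the posterior distribution of the next outcome. It is known that $\phi^\mu$ is convergent if and only if $\mu$ has full support, that is, gives positive probability to every nonempty open subset of $\Delta^\circ$.[^3]

A method is *Laplacian* if, for some $\alpha_1,\dots,\alpha_k>0$,

$$\phi_a(s)=\frac{n_a+\alpha_a}{|n|+\alpha_1+\dots+\alpha_k}.\tag{1}$$

These methods make up the *Johnson–Carnap continuum*. They are the Bayesian methods with *Dirichlet* priors, whose densities are proportional to $\prod_a\theta_a^{\alpha_a-1}$. Equal parameters give Carnap's $\lambda$-continuum. Setting the parameters to zero gives the straight rule, whose conjecture at the empty string may be chosen freely.

[^3]: See Diaconis and Freedman (1990) and the treatment of Reichenbach's axiom in Paris and Vencovská (2015). Lemma 3 includes a proof.

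## 3. Universal Speed-Optimality

To say when a method has come close to the truth, we need a measure of error. A pragmatic vindication suggests measuring error by its cost. A *scoring rule*, in this paper, is a continuous function $L:\Delta\times\Delta\to\mathbb R$ that is affine in its first argument and *strictly proper*:

$$L(z,z)<L(z,y)\quad\text{whenever }y\ne z.$$

Think of $L(e_a,y)$ as the loss from acting on the conjecture $y$ in a trial with outcome $a$. Then $L(z,y)$ is the long-run average loss from acting on $y$ when the limiting frequencies are $z$. The *error* of $y$ is the avoidable part of this loss,

$$D(z,y)=L(z,y)-L(z,z).$$

For the Brier score, which we write as $L(z,y)=\|y\|^2-2z\cdot y$, the error is $\|z-y\|^2$.

Fix a scoring rule. For a convergent $\phi$ and $\sigma\in\mathcal C_{\rm conv}$, let

$$\operatorname{err}_m(\phi,\sigma)=\sup_{j\ge m}D(\ell(\sigma),\phi(\sigma^j)).$$

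A convergent method $\psi$ *beats* $\phi$ on $\sigma$ if $\operatorname{err}_m(\psi,\sigma)<\operatorname{err}_m(\phi,\sigma)$ for some $m$. Equivalently, there is a tolerance within which $\psi$ settles for good before $\phi$ does. We say that $\psi$ is *faster* than $\phi$ if it beats $\phi$ on some sequence and is beaten by $\phi$ on none.

A convergent method $\phi$ is *speed-optimal* if no convergent method is faster. It is *speed-optimal from time $N$* if no faster convergent method agrees with it on all strings of length less than $N$. The second condition forgives any improvement that requires changing an early conjecture.

Nielsen and Wofsey's notion of rigidity carries over to this setting. Let $I_{\phi,s}$ be the set of $y\in\Delta$ such that

$$D(\ell(\sigma),y)\le\operatorname{err}_{|s|}(\phi,\sigma)\quad\text{for all }\sigma\in\mathcal C_{\rm conv}\text{ extending }s.$$

These are the conjectures that could replace $\phi(s)$ at no cost in speed. The method is *rigid at $s$* if $I_{\phi,s}=\{\phi(s)\}$. The following extends their Theorem 1.

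**Theorem 1.** *Fix a scoring rule and $N\ge0$. A convergent method is speed-optimal from time $N$ if and only if it is rigid at every string of length at least $N$. If it is not, a faster method can be obtained by changing its conjecture at a single string of length at least $N$.*

A rule of induction is supposed to serve whatever purposes its users have. So we call a convergent method *universally speed-optimal* if it is speed-optimal under every scoring rule. In the binary case Juhl's criterion is speed-optimality under the Brier score, and it already has this universal character.

**Proposition 1.** *If $k=2$, a convergent method is universally speed-optimal if and only if it is speed-optimal in Juhl's sense.*

**Example 1.** Suppose that $\phi$ is convergent and that $\phi(sa)\in[\phi(s),e_a]$ for all $s$ and $a$. The straight rule and all Laplacian methods have this property. Let $x=\phi(s)$. Along $saaa\dots$ the conjectures stay in $[x,e_a]$, and under every scoring rule a straight move toward the truth reduces error (Lemma 2). So any $y\in I_{\phi,s}$ satisfies $L(e_a,y)\le L(e_a,x)$ for all $a$. Averaging with weights $x_a$ gives $L(x,y)\le L(x,x)$, whence $y=x$. By Theorem 1, $\phi$ is universally speed-optimal.

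## 4. The Johnson–Carnap Continuum

Example 1 uses the fact that repeated observations of one outcome move the conjectures along a line. With two outcomes this is automatic, since $\Delta$ is itself a segment. With more outcomes the path can bend. Our first observation is that in certain circumstances any bend, however slight, costs speed. It applies to Bayesian and non-Bayesian methods alike.

**Lemma 1.** *Suppose that the convergent method $\phi$ is rigid at $s$ under every scoring rule.*

*(a) The conjecture $\phi(s)$ lies in the convex hull of $\phi(s1),\dots,\phi(sk)$.*

*(b) Let $a$ be an outcome. If $\phi(s)$ lies outside the convex hull of $\{\phi(sb),\phi(sab):b\ne a\}$, then $\phi(s)$, $\phi(sa)$ and $\phi(saa)$ are collinear.*

Part (a) is dynamic coherence. Part (b) is a short-run constraint of a different kind, for its conclusion is an equation. Its hypothesis holds, for instance, if the conjectured frequency of $a$ would fall after any other outcome, even if one more $a$ were observed first. The straight rule is in this position whenever $a$ has occurred in more than half of the trials.

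**Example 2.** Let $k=3$, and let the prior have density proportional to $\theta_1+\theta_2$, so that outcomes 1 and 2 are treated as analogous. Then

$$\phi_1=\frac{n_1+n_2+3}{|n|+4}\cdot\frac{n_1+1}{n_1+n_2+2},\qquad\phi_3=\frac{n_3+1}{|n|+4}.$$

Take $s=11$. We have $\phi_1(s)=5/8$. The values of $\phi_1$ at $s2,s3,s12,s13$ are $18/35$, $15/28$, $7/12$ and $3/5$, all of them smaller. So the hypothesis of (b) holds with $a=1$. But at $s,s1,s11$ the pair $(\phi_2,\phi_3)$ takes the values

$$(5/24,\,1/6),\qquad(6/35,\,1/7),\qquad(7/48,\,1/8),$$

which are not collinear. This method is convergent and dynamically coherent, but it is not universally speed-optimal.

Our main result is that the same happens to every convergent Bayesian method outside the continuum.

**Theorem 2.** *Let $k\ge3$ and let $\mu$ be any prior on $\Delta^\circ$. The following are equivalent.*

*(i) $\mu$ is a Dirichlet prior, that is, $\phi^\mu$ is Laplacian.*

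*(ii) $\phi^\mu$ is convergent and universally speed-optimal.*

*(iii) $\phi^\mu$ is convergent and, for some $N$, is speed-optimal from time $N$ under every scoring rule.*

In particular, if $\mu$ is invariant under permutations of the outcomes, these conditions characterize Carnap's $\lambda$-continuum with $0<\lambda<\infty$. Condition (iii) concerns only conjectures made after an arbitrarily long wait, yet it dictates formula (1) from the first observation onward.

The difficulty in the proof is that Lemma 1(b) applies only where its hypothesis can be verified, and an arbitrary prior can produce very irregular posteriors. We first use convergence to find one count vector at which the hypothesis holds with room to spare. We then show that straightness spreads. Where the path of conjectures is straight, it must run nearly parallel to that of the straight rule, and this secures the hypothesis at neighboring count vectors. Straightness thus extends through a cone of count vectors. Uniqueness in a moment problem carries it back to all count vectors, including the smallest.

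The loss of speed is not confined to sequences that the agent can dismiss as having probability zero.

**Proposition 2.** *Let $k\ge3$, and let $\mu$ be a prior on $\Delta^\circ$ that has full support and is not Dirichlet. For every $N$ there are a scoring rule and a method $\psi$, differing from $\phi^\mu$ at a single string of length at least $N$, such that $\psi$ is faster than $\phi^\mu$ and beats it with positive $P_\mu$-probability.*

The straight rule has no prior on $\Delta^\circ$. Neither do methods that give positive probability to universal generalizations. To include them, call $\phi$ *exchangeable* if $\phi(s)$ depends only on $n(s)$ and

$$\phi_a(s)\,\phi_b(sa)=\phi_b(s)\,\phi_a(sb)\quad\text{for all }s,a,b.\tag{2}$$

Bayesian methods and the straight rule are exchangeable.

**Corollary 1.** *Let $k\ge3$, and let $\phi$ be exchangeable, convergent and universally speed-optimal. Then there are real numbers $\alpha_1,\dots,\alpha_k$ and an integer $M$ such that (1) holds exactly whenever every outcome has occurred at least $M$ times. If $\phi$ takes its values in $\Delta^\circ$, one can take $M=1$.*

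## 5. Discussion

There are many characterizations of the Dirichlet priors. The closest to ours are Johnson's, as completed by Zabell (1982), and Costantini's (1979), which assumes that an observation changes the probabilities of all the other outcomes in the same proportion. Others assume that posterior expectations are linear in the data (Diaconis and Ylvisaker, 1979), or that certain functions of the chances are independent (Fabius, 1973; Geiger and Heckerman, 1997). Each begins from an exact requirement on the structure of the agent's opinions. Universal speed-optimality requires only that the agent not be outperformed. The last step of our proof is a classical calculation in the manner of Johnson and Costantini. The contribution of the earlier steps is to derive its premise from speed.

The theorem also bears on analogical reasoning. Under a Dirichlet prior, observing one outcome never changes the odds between two others. Exchangeable accounts of analogy, such as Skyrms's (1993) mixtures of Dirichlet priors, are designed to allow such changes. Proposition 2 identifies a price. Any prior with full support on $\Delta^\circ$ that allows such a change even once is needlessly slow for some purpose.

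The assumption $k\ge3$ cannot be dropped. With two outcomes every convergent Bayesian method is monotonic, in the sense that observing an outcome never lowers its conjectured frequency. It is therefore speed-optimal by Juhl's (1994) theorem, and universally so by Proposition 1. Johnson's theorem has the same threshold, since his postulate is vacuous for two outcomes.

Nor can exchangeability be weakened to dependence on counts alone. The method with $\phi_a$ proportional to $n_a+\sqrt{n_a+1}$ is universally speed-optimal by Example 1, and it does not settle into the form (1). Finally, the restriction to strictly positive chances is needed in Theorem 2.

**Example 3.** Let $k=3$. Mix the uniform distribution on $\Delta$ with equal point masses at the three vertices, and conjecture the posterior mean. The resulting method agrees with a Laplacian method once two different outcomes have occurred, but it is not Laplacian. We verify in the Appendix that it is universally speed-optimal.

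The vindication offered here thus has limits. It assumes exchangeability, and it does not choose the parameters $\alpha_a$. Moreover, the faster rival depends on the scoring rule and need not be Bayesian. An agent committed to a single scoring rule may have nothing to regret. The theorem addresses someone who wants one method to serve all purposes.

Two questions remain open. Which smaller families of scoring rules suffice for Theorem 2? And what does universal speed-optimality select when exchangeability is replaced by a weaker symmetry, such as Markov exchangeability?

## 6. Conclusion

For binary data, speed-optimality amounts in the short run to dynamic coherence. Extended to three or more outcomes and required under all scoring rules, the same criterion also restricts how the path of conjectures may bend. For Bayesian methods with priors on strictly positive chances, that restriction leaves exactly the Johnson–Carnap continuum. For exchangeable methods in general, it leaves only rules that agree with the straight rule, up to fixed initial weights, once every outcome has been seen often enough. Given exchangeability, then, an argument of Reichenbach's kind leads to rules of Carnap's kind.

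## Appendix

### Proof of Theorem 1

We need two standard facts about scoring rules. The second is a form of the projection argument familiar from accuracy-dominance theorems (Predd et al., 2009).

**Lemma 2.** *(a) If $w\in[x,z]$ and $w\ne x$, then $D(z,w)<D(z,x)$.*

*(b) If $x\ne y$, there are $w\in\Delta$ and $\gamma>0$ such that $D(z,w)\le\frac12(D(z,x)+D(z,y))-\gamma$ for all $z\in\Delta$.*

*Proof.* (a) Write $w=(1-\lambda)x+\lambda z$ with $0<\lambda\le1$. Then

$$0>L(w,w)-L(w,x)=(1-\lambda)D(x,w)+\lambda\big(D(z,w)-D(z,x)\big),$$

and $D(x,w)\ge0$.

(b) Let $h(z)=\frac12(L(z,x)+L(z,y))$. The function $h(z)-L(z,z)$ is continuous and positive, so it attains a minimum $\gamma>0$ at some $w$. For $z\in\Delta$ and $0<\lambda\le1$, put $w_\lambda=(1-\lambda)w+\lambda z$. Since $L(w,w_\lambda)\ge L(w,w)$,

$$\gamma\le h(w_\lambda)-L(w_\lambda,w_\lambda)\le(1-\lambda)\gamma+\lambda\big(h(z)-L(z,w_\lambda)\big).$$

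Hence $L(z,w_\lambda)\le h(z)-\gamma$. Now let $\lambda\to0$. ∎

*Proof of Theorem 1.* If $\psi$ is faster than $\phi$, then $\psi(s)\in I_{\phi,s}$ for all $s$. If, in addition, $\phi$ is rigid at all strings of length at least $N$ and $\psi$ agrees with it on shorter strings, then $\psi=\phi$. This is impossible, so rigidity is sufficient.

Conversely, suppose that $|s|\ge N$ and that $y\in I_{\phi,s}$ differs from $x=\phi(s)$. Lemma 2(b) gives $w$ and $\gamma>0$ with

$$D(\ell(\sigma),w)\le\operatorname{err}_{|s|}(\phi,\sigma)-\gamma$$

for all $\sigma\in\mathcal C_{\rm conv}$ extending $s$. For each such $\sigma$, the quantity $\operatorname{err}_m(\phi,\sigma)$ is nonincreasing in $m$, is at least $\gamma$ at $m=|s|$, and tends to zero. So there is a least $m\ge|s|$ such that $\operatorname{err}_{m+1}(\phi,\tau)<\operatorname{err}_m(\phi,\tau)$ for some $\tau\in\mathcal C_{\rm conv}$ extending $s$. By minimality, $\operatorname{err}_m(\phi,\sigma)=\operatorname{err}_{|s|}(\phi,\sigma)$ for all $\sigma\in\mathcal C_{\rm conv}$ extending $s$.

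Let $\psi(\tau^m)=w$, and let $\psi$ agree with $\phi$ elsewhere. On every $\sigma\in\mathcal C_{\rm conv}$ extending $\tau^m$, the new conjecture has error less than $\operatorname{err}_m(\phi,\sigma)$. So $\phi$ never beats $\psi$. Also

$$\operatorname{err}_m(\psi,\tau)=\max\{D(\ell(\tau),w),\operatorname{err}_{m+1}(\phi,\tau)\}<\operatorname{err}_m(\phi,\tau).$$

Thus $\psi$ is faster. ∎

### Proof of Proposition 1

Identify each point of $\Delta$ with its first coordinate. The Brier error is then $2(z-y)^2$, so universal speed-optimality implies Juhl's criterion.

Conversely, suppose that $\phi$ is speed-optimal, and hence rigid, under the Brier score. Then for every string $t$ and every $\eta>0$:

(∗) Some $\sigma\in\mathcal C_{\rm conv}$ extending $t$ has $\phi(\sigma^j)<\phi(t)+\eta$ for all $j\ge|t|$.

This is trivial if $\phi(t)+\eta>1$. Otherwise rigidity gives a $\sigma$ with $|\phi(\sigma^j)-\ell(\sigma)|<|\phi(t)+\eta-\ell(\sigma)|$ for all $j\ge|t|$. The case $j=|t|$ shows that $\ell(\sigma)<\phi(t)+\eta$, and (∗) follows.

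Now take any scoring rule, and suppose that $y\in I_{\phi,s}$ with $y>\phi(s)$. The other case is symmetric. Choose $p$ with $\phi(s)<p<y$. Let $T$ be the set of extensions $t$ of $s$ such that all conjectures from $s$ through $t$ are less than $p$, and let $u=\inf_{t\in T}\phi(t)$.

For $0<\eta<(p-u)/2$, choose $t\in T$ with $\phi(t)<u+\eta$, and then choose $\sigma$ by (∗). Every $\sigma^j$ with $j\ge|s|$ belongs to $T$. So the conjectures at these strings lie in $[u,p]$, and $\ell(\sigma)\in[u,u+2\eta]$. Since $y\in I_{\phi,s}$, letting $\eta\to0$ gives

$$D(u,y)\le\max_{w\in[u,p]}D(u,w).$$

This contradicts Lemma 2(a). So $\phi$ is rigid everywhere, and Theorem 1 applies. ∎

### Proof of Lemma 1

We build a scoring rule from one-sided quadratic scores, in the spirit of Savage (1971) and Schervish (1989). For an affine function $f$ on $\Delta$, let $f_+=\max(f,0)$ and

$$L_f(z,w)=f_+(w)^2-2f_+(w)f(z).$$

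This is continuous, is affine in $z$, and is minimized over $w$ at $w=z$. Adding nonnegative multiples of such functions to the Brier score therefore gives a scoring rule. Note that

$$L_f(z,w)=0\ \text{ if }f(w)\le0,\qquad L_f(z,w)\ge f_+(w)^2\ \text{ if }f(z)\le0.\tag{3}$$

We prove (b) first. Let $x=\phi(s)$, $p=\phi(sa)$, $q=\phi(saa)$, and $K=\{\phi(sb),\phi(sab):b\ne a\}$. Suppose that $x$ lies outside the convex hull of $K$ and that $x,p,q$ are not collinear. We construct a scoring rule under which $\phi$ is not rigid at $s$.

Let $y_0$ be the point of that convex hull nearest to $x$, and set

$$v(z)=\frac{(y_0-x)\cdot(z-x)}{\|y_0-x\|^2}.$$

Then $v(x)=0$ and $v\ge1$ on $K$. Choose affine $g$ and $h$ with $g(x)=g(p)=h(x)=0$ and $g(q)=h(p)=1$. With $H=\max_\Delta h\ge1$, define

$$f_1=h-2Hg-\tfrac12,\qquad f_2=g-\tfrac12,\qquad f_3=v-\tfrac12.$$

Let $B$ bound all three functions $|L_{f_i}|$. Put $C_1=8$, $C_2=8+4BC_1$ and $C_3=8+4B(C_1+C_2)$. Our scoring rule is

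$$L(z,w)=\|w\|^2-2z\cdot w+G(z,w),\qquad G=\sum_{i=1}^3C_iL_{f_i}.$$

Each $f_i(x)$ equals $-\frac12$. So we can choose $\eta\in(0,1)$ such that $y=x+\eta(y_0-x)$ has $f_i(y)\le0$ for all $i$. Then $G(z,x)=G(z,y)=0$ for all $z$. We claim that $y\in I_{\phi,s}$. Let $\sigma\in\mathcal C_{\rm conv}$ extend $s$, and let $z=\ell(\sigma)$. It suffices to find a conjecture $w=\phi(\sigma^j)$, $j\ge|s|$, with $L(z,w)\ge L(z,y)$.

If $v(z)\ge\frac12$, take $w=x$, since

$$L(z,y)-L(z,x)=\eta\|y_0-x\|^2\big(\eta-2v(z)\big)<0.$$

Suppose that $v(z)<\frac12$. Then $f_3(z)<0$, so $L_{f_3}(z,\cdot)\ge0$. Brier errors lie in $[0,2]$, so it suffices to find a conjecture with $G(z,w)\ge2$. There are three cases, and each uses (3).

1. If $\sigma$ does not extend $saa$, one of the next two conjectures is some $w\in K$. Then $f_3(w)\ge\frac12$, so $G(z,w)\ge C_3/4-B(C_1+C_2)=2$.
2. If $\sigma$ extends $saa$ and $g(z)\le\frac12$, then $f_2(z)\le0$ and $f_2(q)=\frac12$. So $G(z,q)\ge C_2/4-BC_1=2$.
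3. If $\sigma$ extends $saa$ and $g(z)>\frac12$, then $f_1(z)<0$, $f_1(p)=\frac12$ and $f_2(p)<0$. So $G(z,p)\ge C_1/4=2$.

Thus $y\in I_{\phi,s}$ and $y\ne x$, which proves (b).

For (a), use the same argument with $K=\{\phi(s1),\dots,\phi(sk)\}$ and $G=8L_{f_3}$. The next conjecture now always belongs to $K$, so only the first case arises. ∎

### Proof of Theorem 2

Write $\phi(n)$ for the value of $\phi^\mu$ at any string with count vector $n$. Let $\mu_n$ be the posterior, which is proportional to $\theta^n\mu$. Denote its expectation, variance and covariance by $E_n$, $\operatorname{Var}_n$ and $\operatorname{Cov}_n$, so that $\phi(n)=E_n\theta$. Inside an expectation, $\tilde f$ means $f$ minus its mean under the same measure. For bounded $f$ and $d\in\mathbb N^k$,

$$E_{n+d}f-E_nf=\frac{\operatorname{Cov}_n(f,\theta^d)}{E_n\theta^d}.\tag{4}$$

The next lemma collects the estimates that hold for every prior with full support. Its first sentence and part (a) are known (see the references in section 2). Parts (b) and (c) take the place of a smoothness assumption.

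**Lemma 3.** *The method $\phi^\mu$ is convergent if and only if $\mu$ has full support. In that case the following hold as $|n|\to\infty$, uniformly in $n$ and in affine functions $f$ on $\Delta$.*

*(a) $E_n\|\theta-\bar n\|\to0$. In particular, $\|\phi(n)-\bar n\|\to0$.*

*(b) $E_n\big[\tilde f^{\,2}\,\|\theta-\phi(n)\|^2\big]=o(1)\operatorname{Var}_nf$.*

*(c) If $\bar n_b$ stays above a fixed positive number, then $\operatorname{Var}_{n+e_b}f=(1+o(1))\operatorname{Var}_nf$.*

*Proof.* Let $J(z,\theta)=\sum_az_a\log(z_a/\theta_a)$. Pinsker's inequality gives $J(z,\theta)\ge\|z-\theta\|^2/2$. Also $\theta^n=\bar n^{\,n}e^{-|n|J(\bar n,\theta)}$.

Suppose that $\phi^\mu$ is convergent. Given $z\in\Delta^\circ$, take $\sigma$ with $\ell(\sigma)=z$, and let $n=n(\sigma^m)$. Then

$$\int\theta^n\,d\mu=\prod_{j<m}\phi^\mu_{\sigma_{j+1}}(\sigma^j).\tag{5}$$

By convergence, $m^{-1}$ times the logarithm of this product tends to $\sum_az_a\log z_a$. So does $m^{-1}\log\bar n^{\,n}$. Hence $m^{-1}\log\int e^{-mJ(\bar n,\theta)}d\mu\to0$. By Pinsker's inequality, $z$ must belong to the support of $\mu$.

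Now suppose that $\mu$ has full support. Fix $\epsilon>0$, and put $\gamma=\epsilon^2/8$ and $\beta=1-e^{-\gamma}$. On the small simplex $\Delta_n=(1-\beta)\bar n+\beta\Delta$ we have $J(\bar n,\cdot)\le\gamma$.

Constant $f$ being trivial, we may assume that $\max_\Delta f-\min_\Delta f=1$. For any real $u$, we have $|f-u|\ge\beta/2$ at some vertex of $\Delta_n$. Hence $|f-u|\ge\beta/4$ on the quarter-size copy of $\Delta_n$ at that vertex. By full support and compactness, the copies of $\Delta$ of a fixed size inside $\Delta$ have $\mu$-measures bounded away from zero. So there is a $\kappa>0$, independent of $n$, $f$ and $u$, with

$$\mu(\Delta_n)\ge\kappa,\qquad\int_{\Delta_n}(f-u)^2\,d\mu\ge\kappa.$$

The normalizing constant $\int e^{-|n|J(\bar n,\theta)}d\mu$ therefore lies between $\kappa e^{-|n|\gamma}$ and $1$. It follows that

$$\mu_n\big(\|\theta-\bar n\|>\epsilon\big)\le\kappa^{-1}e^{-3|n|\gamma},\qquad\operatorname{Var}_nf\ge\kappa e^{-|n|\gamma}.$$

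For large $|n|$ the first bound gives $E_n\|\theta-\bar n\|\le2\epsilon$. This proves (a), and with it convergence. The two bounds together give, for large $|n|$,

$$E_n\big[\tilde f^{\,2}\|\theta-\phi(n)\|^2\big]\le9\epsilon^2\operatorname{Var}_nf+2\mu_n\big(\|\theta-\bar n\|>\epsilon\big)\le10\epsilon^2\operatorname{Var}_nf.$$

This proves (b). Finally,

$$\operatorname{Var}_{n+e_b}f=\operatorname{Var}_nf+\frac{E_n[\tilde f^{\,2}\tilde\theta_b]}{\phi_b(n)}-\left(\frac{E_n[\tilde f\,\tilde\theta_b]}{\phi_b(n)}\right)^2.$$

By (a), (b) and the Cauchy–Schwarz inequality, the last two terms are $o(1)\operatorname{Var}_nf$. ∎

*Proof of Theorem 2.* Example 1 shows that (i) implies (ii), and (ii) trivially implies (iii). Assume (iii). By Lemma 3, $\mu$ has full support. By Theorem 1, Lemma 1 applies at every sufficiently long string.

Fix an outcome $a$. In Steps 1–4, $b$ ranges over the other outcomes. Put $\rho=1-\theta_a$ and

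$$\delta_b(n)=\frac{\operatorname{Cov}_n(\theta_b,\rho)}{\operatorname{Var}_n\rho},\qquad\text{so that }\sum_{b\ne a}\delta_b(n)=1.$$

The vector $\delta(n)$ gives the direction in which observing $a$ moves the conjecture. Indeed, by (4),

$$\begin{aligned}\phi_a(n+e_a)-\phi_a(n)&=\operatorname{Var}_n\rho\,/\,\phi_a(n)>0,\\ \phi_b(n+e_a)-\phi_b(n)&=-\delta_b(n)\big(\phi_a(n+e_a)-\phi_a(n)\big).\end{aligned}\tag{6}$$

Call $n$ *straight* if $\delta(n+e_a)=\delta(n)$. By (6), this means that $\phi(n)$, $\phi(n+e_a)$ and $\phi(n+2e_a)$ are collinear.

Write $n=(t,r)$, where $t=n_a$ and $r\in\mathbb N^{k-1}$ lists the other counts. Call $r\ne0$ *balanced* if $r_b\ge|r|/(2k)$ for all $b$. Call $n=(t,r)$ *safe* if $r$ is balanced, $|r|\le t\le5|r|$, and

$$\bar n_a\,\delta_b(n)-\bar n_b\ge\frac1{5k}\quad\text{for all }b\ne a.\tag{7}$$

At a safe $n$, every coordinate of $\bar n$ is at least $1/(12k)$, and $0<\delta_b(n)\le1$.

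**Step 1.** *If $n$ is safe and $|n|$ is sufficiently large, then $n+d$ is straight for every $d\in\mathbb N^k$ with $|d|\le6$.*

Let $n'=n+d$, $x=\phi(n')$ and $\delta=\delta(n)$. All error terms below are uniform over safe $n$ and over $d$.

Let $W$ be the linear span of the functions $\theta_b-\delta_b\rho$. By the definition of $\delta$, every member of $W$ is uncorrelated with $\rho$ under $\mu_n$. Choose $f\in W$ to minimize $\operatorname{Var}_{n'}(\rho-f)$, and put $v=\rho-f$ and $V=\operatorname{Var}_{n'}v$. Under $\mu_{n'}$ the affine function $v$ is uncorrelated with every member of $W$. So

$$\operatorname{Cov}_{n'}(v,\rho)=V,\qquad\operatorname{Cov}_{n'}(v,\theta_b)=\delta_bV.$$

Repeated use of Lemma 3(c) gives

$$V=(1+o(1))\operatorname{Var}_n(\rho-f)\ge(1-o(1))\operatorname{Var}_n\rho\ge(1-o(1))\operatorname{Var}_{n'}\rho.$$

In particular, $V>0$ and $\operatorname{Cov}_{n'}(v,\theta_b)>0$. Next, since $\tilde\theta_a=-\tilde\rho$,

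$$\operatorname{Cov}_{n'}(v,\theta_a\theta_b)=(x_a\delta_b-x_b)V-E_{n'}[\tilde v\,\tilde\rho\,\tilde\theta_b].$$

By Cauchy–Schwarz and Lemma 3(b),

$$\big|E_{n'}[\tilde v\,\tilde\rho\,\tilde\theta_b]\big|\le V^{1/2}\big(E_{n'}[\tilde\rho^{\,2}\tilde\theta_b^{\,2}]\big)^{1/2}=o(1)\,V^{1/2}(\operatorname{Var}_{n'}\rho)^{1/2}=o(1)\,V.$$

By (7) and Lemma 3(a), $x_a\delta_b-x_b\ge1/(5k)-o(1)$. So $\operatorname{Cov}_{n'}(v,\theta_a\theta_b)>0$ for large $|n|$.

It follows from (4) that $v$ is strictly larger at all the points $\phi(n'+e_b)$ and $\phi(n'+e_a+e_b)$ than at $x$. Thus $x$ lies outside their convex hull, and $n'$ is straight by Lemma 1(b).

Now call $r$ *good* if $(t,r)$ is straight whenever $4|r|\le t\le5|r|$.

**Step 2.** *There are good vectors $r^0$, with $|r^0|$ arbitrarily large, such that $r^0_b\ge|r^0|/k$ for all $b$.*

Let $M$ be large. Start from the count vector with $t=3(k-1)M$ and every $r_b=M$, where $\bar n_a=3/4$. As long as it is possible, move from $n$ to some $n+2e_a+e_b$ at which $\phi_a$ is at least as large. After $M$ moves we would have

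$$\bar n_a=\frac{3k-1}{4k-1}<\frac34,$$

although $\phi_a$ would not have decreased. For large $M$ this contradicts Lemma 3(a). So the process stops after fewer than $M$ moves, at some $n=(t_0,r^0)$. Here

$$(k-1)M\le|r^0|<kM,\qquad r^0_b\ge M,\qquad2|r^0|\le t_0\le3|r^0|.$$

In particular, $r_b^0\ge|r^0|/k$ and $\bar n_b\ge1/(4k)$.

Since no move is available, (4) gives, for every $b$,

$$0>\phi_a(n+e_b+2e_a)-\phi_a(n)=-\frac{\delta_b(n)\operatorname{Var}_n\rho}{\phi_b(n)}+\frac{\operatorname{Var}_{n+e_b}\rho}{\phi_a(n+e_b)}+\frac{\operatorname{Var}_{n+e_b+e_a}\rho}{\phi_a(n+e_b+e_a)}.$$

Dividing by $\operatorname{Var}_n\rho$ and using Lemma 3(a) and (c), we obtain $\bar n_a\delta_b(n)\ge2\bar n_b-o(1)$. So the left side of (7) is at least $1/(4k)-o(1)$, and $n$ is safe for large $M$.

Suppose that $(t,r^0)$ is safe and $t<5|r^0|$. By Step 1 it is straight, so $\delta$ has the same value at $(t+1,r^0)$. Increasing $t$ raises $\bar n_a$ and lowers $\bar n_b$, so $(t+1,r^0)$ is safe too. By induction, $(t,r^0)$ is safe, and hence straight, for $t_0\le t\le5|r^0|$. Thus $r^0$ is good.

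**Step 3.** *If $r$ is good and balanced and $R=|r|$ is sufficiently large, then every $r+e_b$ is good.*

The vector $\delta(t,r)$ has a constant value $\delta$ for $4R\le t\le5R$. Summing (6) gives

$$\phi_b(5R,r)-\phi_b(4R,r)=-\delta_b\big(\phi_a(5R,r)-\phi_a(4R,r)\big).$$

By Lemma 3(a), the left side is $-r_b/(30R)+o(1)$, and the difference on the right is $1/30+o(1)$. So $\delta_b=r_b/R+o(1)$, uniformly over such $r$. For $n=(t,r)$ in this range we have $\bar n_a\ge4/5$ and $\bar n_b=(1-\bar n_a)r_b/R$. Therefore

$$\bar n_a\delta_b-\bar n_b=(2\bar n_a-1)\frac{r_b}R+o(1)\ge\frac3{10k}-o(1).$$

So all these $n$ are safe. Every $(t',r+e_b)$ with $4(R+1)\le t'\le5(R+1)$ equals $n+d$ for one of them and some $d\in\mathbb N^k$ with $|d|\le6$. Step 1 completes the argument.

**Step 4.** *Every $n\in\mathbb N^k$ is straight.*

Take $r^0$ from Step 2, with $|r^0|\ge k$ and large enough for Step 3. Let $\mathbf 1\in\mathbb N^{k-1}$ be the vector of ones, and put

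$$n^*=(4|r^0|,\,r^0),\qquad g^a=(5(k-1),\,\mathbf 1),\qquad g^b=(4k,\,\mathbf 1+e_b).$$

The vectors $g^1,\dots,g^k$ are linearly independent, because the $g^b$ span the hyperplane $t=4\sum_br_b$ and $g^a$ lies off it. Consider the points

$$n^*+j_1g^1+\dots+j_kg^k,\qquad j\in\mathbb N^k.\tag{8}$$

Each of them satisfies $4|r|\le t\le5|r|$ and $r_b\ge|r|/k$, since each summand does. Adding a generator changes $r$ by at most $k$ unit steps. The intermediate vectors are balanced, because $|r|/k\ge(|r|+k)/(2k)$. By Step 3 and induction, all these vectors $r$ are good. So all the points (8) are straight.

Fix $b$, let $u(\theta)=(1,\theta_a,\theta_b)$, and let $Q(n)$ be the determinant of the $3\times3$ matrix with rows

$$\int\theta^n\theta_a^{\,i}\,u(\theta)\,d\mu,\qquad i=0,1,2.$$

Row $i$ is a positive multiple of $u(\phi(n+ie_a))$. By (6), then, $Q(n)=0$ if and only if $\delta_b(n+e_a)=\delta_b(n)$. By multilinearity,

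$$Q(n)=\iiint(\theta\theta'\theta'')^n\,\theta'_a(\theta''_a)^2\det\big(u(\theta),u(\theta'),u(\theta'')\big)\,d\mu(\theta)\,d\mu(\theta')\,d\mu(\theta''),$$

where $\theta\theta'\theta''$ is the coordinatewise product. Thus $Q(n)=\int\omega^n\,d\nu(\omega)$ for a finite signed measure $\nu$ on $(0,1)^k$ that does not depend on $n$.

Let $T(\omega)=(\omega^{g^1},\dots,\omega^{g^k})$. In logarithmic coordinates $T$ is an invertible linear map, so it maps $(0,1)^k$ homeomorphically onto an open subset of $(0,1)^k$. Since $Q$ vanishes at the points (8), all moments of the image of $\omega^{n^*}\nu$ under $T$ vanish. Polynomials are uniformly dense in the continuous functions on $[0,1]^k$, so this image measure is zero. As $T$ is a homeomorphism onto its image and $\omega^{n^*}>0$, it follows that $\nu=0$. Hence $Q(n)=0$ for all $n$. Since $b$ was arbitrary, every $n$ is straight.

**Step 5.** *The prior is Dirichlet.*

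Steps 1–4 apply to each outcome $a$. The points $\phi(n+je_a)$, $j\ge0$, thus lie on a line. Their $a$-coordinates increase strictly, and by convergence the points tend to $e_a$. So

$$\phi(n+e_a)=\lambda_a(n)\,\phi(n)+(1-\lambda_a(n))\,e_a\tag{9}$$

for some $\lambda_a(n)\in(0,1)$. By (2), $\lambda_a(n)=\lambda_b(n)$ for $a\ne b$. Call the common value $\lambda(n)$.

Given $a\ne b$, choose a third outcome $c$. Computing $\phi_c(n+e_a+e_b)$ from (9) in both orders shows that $\lambda(n+e_a)=\lambda(n+e_b)$. Call this value $\lambda'$. Computing $\phi_b(n+e_a+e_b)$ in both orders then gives $1-\lambda'=\lambda'(1-\lambda(n))$, that is, $\lambda'=1/(2-\lambda(n))$.

Write $\lambda(0)=A/(A+1)$ with $A>0$, and set $\alpha=A\phi(0)$. Induction yields

$$\lambda(n)=\frac{|n|+A}{|n|+A+1},\qquad\phi(n)=\frac{n+\alpha}{|n|+A}.$$

So $\phi^\mu$ is Laplacian. By (5), $\mu$ has the same moments as the Dirichlet prior with parameters $\alpha$, and is therefore equal to it. ∎

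### Proof of Proposition 2

Let $\phi=\phi^\mu$. By Theorem 2 there is a scoring rule under which $\phi$ is not speed-optimal from time $N$. Take $\psi$, $\tau$ and $m$ from the proof of Theorem 1, and let $z=\ell(\tau)$. Then

$$\operatorname{err}_m(\psi,\tau)<\operatorname{err}_m(\phi,\tau)=D(z,\phi(\tau^m)).$$

For $M>m$ and $\epsilon>0$, let $U$ be the set of $\sigma\in\mathcal C_{\rm conv}$ that extend $\tau^M$ and satisfy $\|\phi(\sigma^j)-z\|\le\epsilon$ for all $j\ge M$. Such $\sigma$ have $\|\ell(\sigma)-z\|\le\epsilon$. Since $D$ is uniformly continuous, we can fix $\epsilon$, independently of $M$, so that $\psi$ beats $\phi$ on every member of $U$.

Under $P_\mu$ conditioned on $\tau^M$, almost every sequence belongs to $\mathcal C_{\rm conv}$. Moreover, $E_{n(\sigma^j)}\|\theta-z\|$, $j\ge M$, is a nonnegative martingale that bounds $\|\phi(\sigma^j)-z\|$. By Lemma 3(a), its initial value is less than $\epsilon/2$ for large $M$. By the maximal inequality, $U$ then has conditional probability at least $1/2$. Every finite string has positive probability, so $P_\mu(U)>0$. ∎

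### Proof of Corollary 1

Let $p$ be the string $12\dots k$. By convergence, the conjectures along $ppp\dots$ lie in $\Delta^\circ$ from some initial segment $s_0$ onward. We may take $s_0$ to consist of $M-1$ copies of $p$, with $M=1$ if $\phi$ takes all its values in $\Delta^\circ$.

For each string $t$, let $P(t)=\prod_{j<|t|}\phi_{t_{j+1}}(s_0t^j)$. This defines a probability measure on sequences. Because $\phi$ is exchangeable, $P(t)$ is unchanged when adjacent terms of $t$ are swapped. By de Finetti's theorem, $P(t)=\int\theta^{n(t)}d\pi$ for some probability measure $\pi$ on $\Delta$.

Since $P(p)>0$, the measure $\theta_1\cdots\theta_k\,\pi$ normalizes to a prior $\mu$ on $\Delta^\circ$, and $\phi(s_0pt)=\phi^\mu(t)$ for all $t$. Adding a finite prefix does not change limiting frequencies, so $\phi^\mu$ inherits convergence and rigidity from $\phi$. By Theorems 1 and 2, $\phi^\mu$ is Laplacian, say with parameters $\beta_a$. Then (1) holds with $\alpha_a=\beta_a-M$ whenever all $n_a\ge M$. ∎

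### Verification of Example 3

On strings containing two different outcomes, the method agrees with the Laplacian method whose parameters all equal 1. Along $aaa\dots$ its conjectures move straight from the center of $\Delta$ to the limit $e_a$. So it is convergent, and the argument of Example 1 proves rigidity everywhere except at strings $s$ consisting of $t\ge1$ copies of a single outcome $a$.

For such an $s$, let $b$ and $c$ be the other outcomes, and let $u=(e_b+e_c)/2$. Then, for some $\kappa>0$,

$$x=\phi(s)\propto(t+1+\kappa)e_a+2u,\qquad\phi(sb)\propto(t+1)e_a+2u+e_b.$$

So $\phi(sb)\in[x,z]$ for some $z\in[u,e_b]$. Fix a scoring rule. By Lemma 2(a), the inequality $L(\cdot,\phi(sb))\le L(\cdot,x)$ holds at $z$. Since both sides are affine, it holds at $u$ or at $e_b$.

Along $sbcbc\dots$, which has limit $u$, the conjectures from $s$ onward lie in $[x,u]\cup[\phi(sb),u]$. Along $sbbb\dots$ they lie in $\{x\}\cup[\phi(sb),e_b]$. Hence any $y\in I_{\phi,s}$ satisfies $L(\cdot,y)\le L(\cdot,x)$ at $u$ or at $e_b$. By symmetry it satisfies this at $u$ or at $e_c$, and so in every case it does so at $u$. The sequence $saaa\dots$ gives the same inequality at $e_a$. As $x\in[u,e_a]$, we conclude that $L(x,y)\le L(x,x)$, so $y=x$. ∎

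## References

Carnap, R. (1952). *The Continuum of Inductive Methods.* University of Chicago Press.

Costantini, D. (1979). The relevance quotient. *Erkenntnis 14*, 149–157.

Diaconis, P. and D. Freedman (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *The Annals of Statistics 18*(3), 1317–1327.

Diaconis, P. and D. Ylvisaker (1979). Conjugate priors for exponential families. *The Annals of Statistics 7*(2), 269–281.

Fabius, J. (1973). Two characterizations of the Dirichlet distribution. *The Annals of Statistics 1*(3), 583–587.

Geiger, D. and D. Heckerman (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *The Annals of Statistics 25*(3), 1344–1369.

Gold, E. M. (1967). Language identification in the limit. *Information and Control 10*(5), 447–474.

Hjort, N. L. and G. Fenstad (1992). On the last time and the number of times an estimator is more than $\epsilon$ from its target value. *The Annals of Statistics 20*(1), 469–489.

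Johnson, W. E. (1932). Probability: The deductive and inductive problems. *Mind 41*(164), 409–423.

Juhl, C. F. (1994). The speed-optimality of Reichenbach's straight rule of induction. *The British Journal for the Philosophy of Science 45*(3), 857–863.

Kelly, K. T. (1996). *The Logic of Reliable Inquiry.* Oxford University Press.

Nielsen, M. and E. Wofsey (2022). Speed-optimal induction and dynamic coherence. *The British Journal for the Philosophy of Science 73*(2). Cited from the version of June 28, 2019.

Paris, J. and A. Vencovská (2015). *Pure Inductive Logic.* Cambridge University Press.

Predd, J. B., R. Seiringer, E. H. Lieb, D. N. Osherson, H. V. Poor, and S. R. Kulkarni (2009). Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory 55*(10), 4786–4792.

Reichenbach, H. (1949). *The Theory of Probability.* University of California Press.

Salmon, W. C. (1966). *The Foundations of Scientific Inference.* University of Pittsburgh Press.

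Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association 66*(336), 783–801.

Schervish, M. J. (1989). A general method for comparing probability assessors. *The Annals of Statistics 17*(4), 1856–1879.

Schulte, O. (1999). Means-ends epistemology. *The British Journal for the Philosophy of Science 50*(1), 1–31.

Skyrms, B. (1993). Analogy by similarity in hyper-Carnapian inductive logic. In J. Earman, A. I. Janis, G. J. Massey, and N. Rescher (Eds.), *Philosophical Problems of the Internal and External Worlds.* University of Pittsburgh Press.

Zabell, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *The Annals of Statistics 10*(4), 1090–1099.
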